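\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{tikz}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Counting the Hexagons and the Parallelograms\\
on the Pareto Boundary\\
for Three Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three players with positive linear utilities share $m\geq 3$ divisible items. We show that the largest possible number of hexagonal faces of the Pareto boundary is exactly $\lfloor m(m-3)/6\rfloor+1$, and that it is reached with no parallelogram face. If, instead, the ratio between the values of any two players differs from item to item, then at least $m(m-3)/98$ faces are parallelograms, and there are such instances with at most $m^2/8+3m^{3/2}$ of them. It follows that the least number of ordinary tropical lines determined by $m$ distinct points has order $m^2$, where the known lower bound was linear. The exact leading constant is not determined.
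\end{abstract}

\section{The Problem}

We study the shape of the Pareto boundary when a set $M=\{1,\ldots,m\}$ of homogeneous divisible items, $m\geq3$, is shared by the players in $N=\{1,2,3\}$. Item $j$ is worth $a_{ij}$ to player $i$. The evaluations are always taken to be
\begin{description}
\item[linear] the shares $x_{i1},\ldots,x_{im}$ give player $i$ the utility $\sum_j a_{ij}x_{ij}$;
\item[normalized] $\sum_j a_{ij}=1$ for every $i\in N$;
\item[mutually absolutely continuous (MAC)] $a_{ij}>0$ for all $i\in N$, $j\in M$.
\end{description}

The Pareto optimal utility vectors form a surface made of polygons, the Pareto faces. Dall'Aglio, Di Luca and Milone \cite{ddm16} sort these into six kinds: triangles, parallelograms, trapezoids, pentagons and two kinds of hexagons. They also note that the number of faces reaches its maximum $m(m+1)/2$ when only triangles and parallelograms occur.

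We look at the other extreme. A hexagon appears when, at the same welfare weights, each of the three pairs of players disputes an item of its own. Shares of these items can then be passed around the three players without changing anyone's utility. How many times can this coincidence occur in a single problem? Can the hexagons crowd out the parallelograms, which make up almost all the faces of a generic problem? We write $h$ for the number of hexagonal faces and $p$ for the number of parallelogram faces. The answers depend on the following condition from \cite{ddm16}, which is assumed only where stated.

\medskip
\noindent{\bf Support independence (SI).} For all distinct $i,i'\in N$ and all distinct $j,k\in M$,
\[
\frac{a_{ij}}{a_{i'j}}\neq\frac{a_{ik}}{a_{i'k}} .
\]

We prove the following results under MAC.
\begin{enumerate}[a)]
\item The maximum of $h$ is $\lfloor m(m-3)/6\rfloor+1$. It is reached with $p=0$, by evaluations in which at most two items share any given ratio between two players (Theorem \ref{th_orchard}).
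\item Under SI, $p\geq m(m-3)/98$, and so $h<8m^2/49$ (Theorem \ref{th_main}). This is the main result.
\item For every $m$ some evaluations satisfy SI and $p\leq m^2/8+3m^{3/2}$. If $m$ is a power of $3$ we obtain $p=(m-1)(m-3)/8$, with only $(m+1)^2/4$ faces in all (Theorem \ref{th_constr}).
\end{enumerate}

We know of no earlier work on these extremal counts in fair division. In logarithmic coordinates, however, the items become an arrangement of tropical lines (see \cite{ds04}, and \cite{j16} for an economic reading). Minimizing $p$ under SI then turns out to be Question 1.3.1 of Brandt, Jones, Lee and Ranganathan \cite{bjlr18}, who ask for the least number of ordinary tropical lines determined by $m$ points. They prove a lower bound of $m-3$ (or $m-1$, if $3$ does not divide $m$), and they know no family with asymptotically fewer than $m^2/4$. Tewari \cite{t20} gives a related linear bound for the number of non-triangular faces. Results b) and c) improve both ends of the range in \cite{bjlr18} and settle the order of growth.

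The bound of \cite{bjlr18} is sharp for tropical pseudolines, so a proof of b) has to use the straightness of the lines. The Euclidean plane also behaves differently: for large even $m$, the least number of ordinary lines determined by $m$ non-collinear points is $m/2$ (Green and Tao \cite{gt13}).

\section{Geometrical Framework}

We recall two descriptions of the Pareto faces, in a form suited to counting.

\subsection{The Partition Range}

Let $e_1,e_2,e_3$ be the standard basis of $\R^3$ and $\Delta=\conv\{e_1,e_2,e_3\}$. The attainable utility vectors form the Individual Pieces Set (see \cite{b05}), which is the Minkowski sum
\[
IPS=\sum_{j\in M}\conv\{a_{ij}e_i: i\in N\}.
\]
For weights $\gamma$ in the interior of $\Delta$, let $S_j(\gamma)$ be the set of players $i$ maximizing $\gamma_ia_{ij}$. The linear function with coefficients $\gamma$ attains its maximum over $IPS$ on
\begin{equation}\label{eq_face}
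F(\gamma)=\sum_{j\in M}\conv\{a_{ij}e_i: i\in S_j(\gamma)\}.
\end{equation}
The {\bf Pareto faces} are the sets $F(\gamma)$ of dimension two. Each of them determines its $\gamma$.

\subsection{The Radon-Nikodym set}

The Radon-Nikodym set (see \cite{w85} and \cite{b05}) is a copy of $\Delta$ in which item $j$ is the point proportional to $(a_{1j},a_{2j},a_{3j})$, and $\gamma$ is the point proportional to $(1/\gamma_1,1/\gamma_2,1/\gamma_3)$. We map its interior bijectively onto the plane $\Pi=\{\xi\in\R^3:\xi_1+\xi_2+\xi_3=0\}$ by
\[
\beta\mapsto\left(\log\frac{\beta_3}{\beta_2},\ \log\frac{\beta_1}{\beta_3},\ \log\frac{\beta_2}{\beta_1}\right),
\]
with logarithms in base $2$. Let $P_j$ be the image of item $j$ and $X(\gamma)$ that of $\gamma$. Put
\[
d_1=(0,1,-1),\qquad d_2=(-1,0,1),\qquad d_3=(1,-1,0),
\]
so that $d_1+d_2+d_3=0$. Renaming the players permutes these three vectors.

\begin{defin}
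For $X\in\Pi$ and $i\in N$ let $R_i(X)=\{X+td_i:t>0\}$. We call $R_i(P_j)$ the {\bf ray of type $i$}, or $i$-ray, of item $j$, and we orient it away from $P_j$. The word ray always means a ray of some item.
\end{defin}

The rays are the images of the supporting segments of \cite{ddm16}. The coordinate $\xi_i$ is constant on an $i$-ray, and SI says that any two of $P_1,\ldots,P_m$ differ in every coordinate. We need the following part of the classification in \cite{ddm16}.

\begin{prop}\label{pr_dict}
Under MAC, the map $F(\gamma)\mapsto X(\gamma)$ is a bijection from the Pareto faces onto the set consisting of the points $P_j$ and the points that lie on rays of at least two types. Moreover:
\begin{enumerate}[(i)]
\item the face at $X$ is a hexagon if and only if $X$ lies on rays of all three types;
\item it is a parallelogram if and only if $X$ lies on rays of exactly two types and is none of the $P_j$;
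\item up to a common translation, any $m$ points of $\Pi$ are the points $P_j$ of some normalized evaluations satisfying MAC.
\end{enumerate}
\end{prop}

\begin{proof}
With $y_i=\log(\gamma_ia_{ij})$ we have $X(\gamma)-P_j=(y_2-y_3,\,y_3-y_1,\,y_1-y_2)$. Hence $S_j(\gamma)=N$ exactly when $X(\gamma)=P_j$, and $S_j(\gamma)=N\setminus\{i\}$ exactly when $X(\gamma)\in R_i(P_j)$. The $j$-th summand in \eqref{eq_face} is, respectively, a positive multiple of the triangle $\conv\{e_i/\gamma_i:i\in N\}$ or of its $i$-th side. In every other case it is a point.

Let $\nu_1,\nu_2,\nu_3$ be the outer normals to the sides of this triangle within its plane. The edge normals of a planar Minkowski sum are those of its summands. An item at $X(\gamma)$ contributes $\nu_1,\nu_2,\nu_3$, and an $i$-ray through $X(\gamma)$ contributes $\pm\nu_i$. This gives the bijection, $(i)$ and $(ii)$.

For $(iii)$, choose positive columns with the required ratios and divide each row by its sum. The division translates all the $P_j$ by one vector.
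\end{proof}

\begin{prop}\label{pr_cross} (cf.\ Proposition 2 in \cite{ddm16})
If $X,Y\in\Pi$ differ in every coordinate, then $\bigcup_iR_i(X)$ and $\bigcup_iR_i(Y)$ have exactly one common point.
\end{prop}

\begin{proof}
The lines $\R d_i$ cut $\Pi$ into six open cones, one spanned by $d_i$ and $-d_{i'}$ for each ordered pair $i\neq i'$. The vector $Y-X$ lies in exactly one of them. So $X+sd_i=Y+td_{i'}$ has exactly one solution $(i,i',s,t)$ with $s,t>0$.
\end{proof}

Under SI, rays of the same type are disjoint and no ray contains a point $P_j$. A point where rays meet is then either a {\bf double point} or a {\bf triple point}, according to the number of rays through it. There are $p$ double points and $h$ triple points. Every pair of items meets once, so
\begin{equation}\label{eq_pairs}
p+3h=\binom m2,
\end{equation}
and the number of Pareto faces is
\begin{equation}\label{eq_total}
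m+p+h=\frac{m(m+1)}2-2h .
\end{equation}

\section{Hexagonal faces for arbitrary items}

In this section SI is not assumed. Let $I_1,I_2,I_3$ be the sides of $\Delta$, with $I_i$ opposite to $e_i$. A {\em tile} is an integer translate of the triangle $\Delta$, of a lozenge $I_i+I_{i'}$ with $i\neq i'$, or of the hexagon $H=I_1+I_2+I_3$.

\begin{theo}\label{th_bjlr} (Theorem 3.3.1 in \cite{bjlr18})
Every subdivision of $m\Delta$ into tiles contains at least $m-3$ lozenges.
\end{theo}

The upper bound in the next theorem is a short deduction from this result. The extremal subdivisions of \cite{bjlr18} do not come from any arrangement when $m\geq10$ (see Remark 3.3.1 there), so attaining the bound needs a separate construction.

\begin{theo}\label{th_orchard}
Under MAC, $h\leq\lfloor m(m-3)/6\rfloor+1$. For every $m\geq3$, equality holds for some evaluations such that $p=0$ and, for each $i\neq i'$, the ratio $a_{ij}/a_{i'j}$ takes no value more than twice.
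\end{theo}

\begin{proof}
{\em The upper bound.} Project the upper faces of the polytope
\[
\sum_{j\in M}\conv\{(e_i,\log a_{ij}):i\in N\}
\]
onto $m\Delta$. We obtain a subdivision of $m\Delta$ with cells $\sum_j\conv\{e_i:i\in S_j(\gamma)\}$, and each two-dimensional cell determines its $\gamma$. Up to an integer translation, a cell is a sum of copies of $\Delta,I_1,I_2,I_3$. By Proposition \ref{pr_dict}, the $h$ hexagonal faces give $h$ distinct cells in which all of $I_1,I_2,I_3$ occur. In each of these we group three such summands into $H$.

If $A$ and $B$ are convex polygons or segments in a plane, then $A+B$ can be dissected into $A$ plus a vertex of $B$, $B$ plus a vertex of $A$, and parallelograms which are sums of an edge of $A$ and an edge of $B$. Pieces of area zero are omitted. To see this, keep $A$ at height zero, lift $B$ by a generic linear function and project the upper faces of the sum.

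Apply this to each cell, adding one summand at a time. The parallelograms that arise have integer vertices and sides parallel to those of $\Delta$, so they split into lozenges. We get a tiling of $m\Delta$ with $h'\geq h$ hexagons and, say, $p'$ lozenges. It is edge to edge, because all sides are unit lattice segments.

The triangular grid on $m\Delta$ has $\binom m2$ unit triangles oriented opposite to $\Delta$. A hexagon covers three of them and a lozenge covers one. By Theorem \ref{th_bjlr},
\[
3h\leq3h'=\binom m2-p'\leq\binom m2-(m-3)=\frac{m(m-3)}2+3 .
\]

{\em The construction.} Identify $\Pi$ with the plane $u_1+u_2+u_3=m$ by an affine map under which $d_1,d_2,d_3$ become
\[
f_1=(-2,1,1),\qquad f_2=(1,-2,1),\qquad f_3=(1,1,-2).
\]
Color each integer point $u$ of this plane by $u_2-u_3$ modulo $3$. The color classes are the cosets of the lattice generated by the $f_i$, and any two of the $f_i$ are a basis of this lattice.

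The boundary of $m\Delta$ is a cycle of $3m$ steps of the forms $e_2-e_1$, $e_3-e_2$ and $e_1-e_3$. Each step raises the color by $1$, so each color appears $m$ times on the boundary. There are $\binom{m-1}2$ interior integer points, so some color appears at least
\[
\left\lceil\frac{(m-1)(m-2)}6\right\rceil=\left\lfloor\frac{m(m-3)}6\right\rfloor+1
\]
times in the interior. Place the items at the $m$ boundary points of that color, using Proposition \ref{pr_dict}$(iii)$.

Let $u$ be an interior point of the same color and $t=\min\{u_2,u_3\}>0$. Then $u-tf_1$ is a boundary point of that color, hence an item, and $u$ lies on its $1$-ray. The same holds for the other two types, so the face at $u$ is a hexagon.

Now let $u$ lie on rays of two types, say $1$ and $2$. Since $f_1,f_2$ is a lattice basis, $u$ is an integer point of the chosen color. We have $u_2,u_3\geq0$ on any $1$-ray and $u_1,u_3\geq0$ on any $2$-ray, so $u\in m\Delta$. Thus $u$ is either an item or one of the interior points just considered, and $p=0$.

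Finally, no side of $m\Delta$ is parallel to an $f_i$. A line with direction $f_i$ therefore contains at most two items, which is the statement about the ratios.
\end{proof}

The construction is a tropical counterpart of the classical orchards on cubic curves \cite{bgs74}. The boundary of the triangle plays the role of the cycle of a tropical cubic, with the group law of \cite{v09}, and the items form a coset. For large $m$, the same number $\lfloor m(m-3)/6\rfloor+1$ solves the orchard problem in the real plane \cite{gt13}.

\section{The hexagonal faces as a graph}

Throughout this section we assume MAC and SI. We join the triple points into paths that bounce between two parallel rays. A count of arithmetic progressions shows that there are many such paths. Looking at how the paths begin then produces many double points.

\subsection{Counting along the rays}

Let $n(\rho)$ be the number of triple points on the ray $\rho$. Let $h_j$ and $p_j$ be the numbers of triple and double points on the three rays of item $j$. By Proposition \ref{pr_cross},
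\begin{equation}\label{eq_item}
2h_j+p_j=m-1,\qquad \sum_jh_j=\sum_\rho n(\rho)=3h,\qquad\sum_jp_j=2p .
\end{equation}

\begin{defin}
A {\bf flag} $(k,Y,X)$ consists of an item $k$, a double point $Y$ on a ray $\sigma$ of $k$, and a triple point $X$ in one of the following positions:
\begin{description}
\item[kind A] $X$ lies on $\sigma$, after $Y$;
\item[kind B] $X$ lies on $\sigma$, before $Y$;
\item[kind C] $X$ lies on the ray of $k$ whose type does not occur at $Y$.
\end{description}
We write $A$, $B$ and $C$ for the numbers of flags of the three kinds.
\end{defin}

Setting $W=\sum_jp_jh_j$, we obtain from \eqref{eq_item}
\begin{equation}\label{eq_flags}
A+B+C\leq W\leq(m-1)p .
\end{equation}

\begin{lem}\label{le_square}
Under MAC and SI, $\sum_\rho n(\rho)^2=hm-B$.
\end{lem}

\begin{proof}
Let $X$ be a triple point. The sets $R_i(X)$ are the parts after $X$ of the three rays through $X$. The three items owning these rays do not meet each other again.

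The $i$-th coordinate of $X$ is that of the owner of its $i$-ray. By SI, each of the other $m-3$ items differs from $X$ in every coordinate, so its rays meet $\bigcup_iR_i(X)$ exactly once. A double point in $\bigcup_iR_i(X)$ accounts for one of these items, and a triple point for two. Summing over $X$,
\[
h(m-3)=B+2\sum_\rho\binom{n(\rho)}2=B+\sum_\rho n(\rho)^2-3h. \qedhere
\]
\end{proof}

\subsection{Strips and zigzags}

\begin{defin}
A {\bf strip} of type $i$ is a pair of distinct $i$-rays, called its sides. Its graph has as vertices the triple points on the two sides. There is an arc from $X$ to $X'$ when these lie on different sides and some ray passes first through $X$ and then through $X'$.
\end{defin}

Consider a strip of type $1$. Call its sides $\rho^-$ and $\rho^+$, lying on the lines $\xi_1=\alpha$ and $\xi_1=\alpha+w$, where $w>0$ is the {\em width}. An arc leaving $X\in\rho^-$ follows a $3$-ray and ends at $X+wd_3$. An arc leaving $X\in\rho^+$ follows a $2$-ray and ends at $X+wd_2$. So at most one arc enters and at most one leaves each vertex.

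Two consecutive arcs produce the translation $-wd_1$, so there are no cycles. The components of the graph are therefore directed paths, possibly with no arcs. The other types of strip behave in the same way.

\begin{defin}
A {\bf zigzag} is a strip together with a component of its graph. Its length $\ell$ is its number of arcs, and its {\bf weight} is $\min\{\ell,3\}$. We denote by $\Lambda$ the total weight of all zigzags, in all strips of all types.
\end{defin}

\begin{lem}\label{le_lower}
Under MAC and SI, $\Lambda\geq\sum_\rho\binom{n(\rho)}2$.
\end{lem}

\begin{proof}
Two triple points on a common ray give exactly two arcs, one in a strip of each of the other two types. Hence the lengths of all zigzags add up to $2\sum_\rho\binom{n(\rho)}2$.

A zigzag of length $\ell$ has $\ell-\min\{\ell,3\}$ subpaths with four arcs. The first, third and fifth vertices of such a subpath are equally spaced triple points on one side $\rho$, and their spacing gives the width. At most two strips have a given side and width. So each three-term progression of triple points on $\rho$ comes from at most two subpaths.

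Counting by the middle term, $n$ points on a line contain at most
\[
\sum_{r=1}^n\min\{r-1,n-r\}\leq\frac12\binom n2
\]
three-term progressions. There are thus at most $\sum_\rho\binom{n(\rho)}2$ subpaths with four arcs. Subtracting this from the total length proves the lemma.
\end{proof}

\begin{defin}
A {\bf fork} is an item $k$ together with an unordered pair of triple points lying on two different rays of $k$. We denote by $\Phi$ the number of forks.
\end{defin}

Counting the forks item by item gives
\begin{equation}\label{eq_forks}
\Phi=\frac12\sum_jh_j^2-\frac12\sum_\rho n(\rho)^2 .
\end{equation}

The last case in the proof of the next lemma rests on the closing of the hexagon in Figure \ref{fig_fork}. This is the Thomsen figure of web geometry (see \cite{bb38}), used here with an item at one of its corners.

\begin{lem}\label{le_upper}
Under MAC and SI,
\[
\Lambda\leq\Phi+3A+2B+3C+\tfrac54(m-1)p .
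\]
\end{lem}

\begin{proof}
Every flag $(k,Y,X)$ determines one zigzag. One side of its strip is the ray through $Y$ that does not belong to $k$, and the other side is the parallel ray through $X$. The component is the one containing $X$. We say that the flag {\em marks} this zigzag.

Every fork determines two zigzags. After renaming the players, let its triple points be
\[
X_0=P_k+sd_2,\qquad X_0'=P_k+s'd_3,\qquad s,s'>0 .
\]
The $1$-rays through $X_0$ and $X_0'$ are the sides $\rho^-$ and $\rho^+$ of a strip of width $w=s+s'$. An arc entering $X_0$ or $X_0'$ would have to follow a ray of $k$ all the way from the opposite side. This is impossible, since $P_k$ lies strictly between the lines of the two sides. So $X_0$ and $X_0'$ are the first vertices of two zigzags, which we call the {\em branches} of the fork.

A zigzag is a branch of at most one fork. Indeed, $k$ must own the ray that reaches its first vertex from inside the strip, and the strip and $k$ determine the fork.

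\medskip
{\bf Claim 1.} A zigzag of positive length is marked by a flag of kind A or C, or it is a branch of a fork.

\begin{proof}[Proof of Claim 1]
By symmetry, let the strip have type $1$ and let the first vertex $X_0$ lie on $\rho^-$. The second vertex is $X_1=X_0+wd_3\in\rho^+$. Let $k$ own the $2$-ray through $X_0$, so that $X_0=P_k+sd_2$ with $s>0$.

Suppose $s\geq w$. The point
\[
Y=X_0-wd_2=X_1+wd_1
\]
lies on $\rho^+$, since it comes after $X_1$. No ray contains $P_k$, so $Y\neq P_k$, and $Y$ lies on the $2$-ray of $k$. If $Y$ were a triple point, there would be an arc from $Y$ to the first vertex $X_0$. Hence $Y$ is a double point, and $(k,Y,X_0)$ is a flag of kind A marking the zigzag.

Suppose $s<w$. The point
\[
X_0'=P_k+(w-s)d_3=X_1+sd_1
\]
lies both on the $3$-ray of $k$ and on $\rho^+$. If it is a double point, then $(k,X_0',X_0)$ is a flag of kind C marking the zigzag. If it is a triple point, the zigzag is a branch of the fork formed by $k$, $X_0$ and $X_0'$.
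\end{proof}

{\bf Claim 2.} The branches of all forks have total weight at most $\Phi+2B+\frac54(m-1)p$.

\begin{proof}[Proof of Claim 2]
Take a fork, with the notation above, and let $\ell$ and $\ell'$ be the lengths of the branches starting at $X_0$ and $X_0'$. Put
\[
X_1=X_0+wd_3=P_k+sd_2+wd_3,\qquad X_1'=X_0'+wd_2=P_k+wd_2+s'd_3 .
\]
These are the second vertices of the branches, when they exist. By symmetry assume $\ell\geq\ell'$. There are three cases.

\begin{description}
\item[Case 1] $\ell\leq1$ and $\ell'=0$. The two branches have total weight at most $1$.

\item[Case 2] $\ell\geq2$ and $\ell'=0$. The total weight is at most $1+2$.

The third vertex $X_2=X_0-wd_1$ of the longer branch lies on $\rho^-$. Hence so does $X_1'=X_2+sd_1$. The point $X_1'$ also lies on the $2$-ray through $X_0'$, after $X_0'$. It is not a triple point, because $\ell'=0$. If $k'$ owns that $2$-ray, then $(k',X_1',X_0')$ is a flag of kind B marking the shorter branch. That branch determines the fork, so at most $B$ forks fall in this case.

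\item[Case 3] $\ell'\geq1$. The total weight is at most $1+5$.

Both $X_1$ and $X_1'$ are triple points. The $2$-ray through $X_1$ and the $3$-ray through $X_1'$ both continue to
\[
Z=X_1+s'd_2=X_1'+sd_3=P_k-wd_1 .
\]
The owner of a $1$-ray through $Z$ would have the same first coordinate as $P_k$, so by SI it would be $k$. But $Z\notin R_1(P_k)$. Therefore $Z$ is a double point.

The point $Z$ determines the type of the strip, which is the type missing at $Z$. By SI it also determines $k$, and hence $w$. As $s+s'=w$, the fork is then determined by either one of its triple points. So each double point arises from at most
\[
\min\{n(R_2(P_k)),\,n(R_3(P_k))\}\leq\frac{h_k}2\leq\frac{m-1}4
\]
forks, and at most $(m-1)p/4$ forks fall in this case.
\end{description}

We count $1$ for each fork, a further $2$ for each fork in Case 2 and a further $5$ for each fork in Case 3. This gives the claim.
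\end{proof}

The zigzags marked by flags of kinds A and C have total weight at most $3A+3C$. The lemma follows from the two claims.
\end{proof}

\begin{figure}[htp]
\centering
\begin{tikzpicture}[scale=1.15]
\draw[->,thick] (-1,-3.9)--(-1,1) node[above] {$\rho^-$};
\draw[->,thick] (2,-3.9)--(2,1) node[above] {$\rho^+$};
\draw[->] (0,0)--(0,1) node[above] {$R_1(P_k)$};
\draw[dashed] (0,0)--(0,-3);
\draw[blue,thick] (0,0)--(-1,-0.5)--(2,-2)--(-1,-3.5);
\draw[red,thick] (0,0)--(2,-1)--(-1,-2.5)--(1,-3.5);
\filldraw (0,0) circle (2.2pt) node[above right] {$P_k$};
\filldraw (-1,-0.5) circle (1.5pt) node[left] {$X_0$};
\filldraw (2,-1) circle (1.5pt) node[right] {$X_0'$};
\filldraw (2,-2) circle (1.5pt) node[right] {$X_1$};
\filldraw (-1,-2.5) circle (1.5pt) node[left] {$X_1'$};
\filldraw (-1,-3.5) circle (1.5pt) node[left] {$X_2$};
\draw[fill=white] (0,-3) circle (2.2pt);
\node at (0,-3.35) {$Z$};
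\end{tikzpicture}
\caption{A fork and its branches. If $X_1$ and $X_1'$ are triple points, two rays meet at $Z$, directly behind the item $P_k$. Under SI no third ray can pass there.}
\label{fig_fork}
\end{figure}

\begin{theo}\label{th_main}
Under MAC and SI,
\begin{equation}\label{eq_main}
(m-3)\,h\leq16\,(m-1)\,p .
\end{equation}
Consequently $p\geq m(m-3)/98$ and $h<8m^2/49$, and there are more than $17m^2/98$ Pareto faces.
\end{theo}

\begin{proof}
By Lemma \ref{le_lower}, \eqref{eq_forks} and Lemma \ref{le_square},
\[
\Lambda-\Phi\ \geq\ \sum_\rho n(\rho)^2-\frac12\sum_jh_j(h_j+1)\ =\ hm-B-\frac12\sum_jh_j(h_j+1).
\]
By \eqref{eq_item}, $h_j+1=(m+1-p_j)/2$, and so
\[
\frac12\sum_jh_j(h_j+1)=\frac{3h(m+1)-W}4 .
\]
Lemma \ref{le_upper} now gives
\[
\frac{h(m-3)+W}4\leq3(A+B+C)+\frac54(m-1)p .
\]
Using \eqref{eq_flags}, we get $h(m-3)\leq11W+5(m-1)p\leq16(m-1)p$, which is \eqref{eq_main}.

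Together with \eqref{eq_pairs}, this yields
\[
(m-3)\binom m2=(m-3)p+3(m-3)h\leq49(m-1)p,
\]
that is, $p\geq m(m-3)/98$. Then \eqref{eq_pairs} gives $h\leq m(24m-23)/147<8m^2/49$. The bound on the number of faces follows from \eqref{eq_total}.
\end{proof}

By Theorem \ref{th_orchard}, no positive lower bound on $p$ survives if SI is relaxed to allow each ratio to be shared by two items.

\section{Constructions}

\subsection{Balanced configurations}

We now build evaluations that satisfy SI and have many hexagons. By Proposition \ref{pr_dict}$(iii)$ it is enough to place points in $\Pi$.

\begin{defin}
A set of $t=2r+1$ points of $\Pi$ is {\bf balanced} if each of the three coordinates takes every value in $\{-r,\ldots,r\}$ exactly once.
\end{defin}

A balanced set satisfies SI. One exists for every odd $t$, given by the classical three-row Kotzig array
\[
(j,\ j+r,\ -2j-r)\quad(-r\leq j\leq0),\qquad (j,\ j-r-1,\ r+1-2j)\quad(1\leq j\leq r).
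\]
We write $h(K)$ for the number of triple points of a balanced set $K$. Let $G_r$ be the set of integer points of $\Pi$ with all coordinates in $[-r,r]$. It has $3r^2+3r+1=(3t^2+1)/4$ elements.

\begin{lem}\label{le_balanced}
Let $K$ be a balanced set of $t=2r+1$ points. Then:
\begin{enumerate}[(i)]
\item $h(K)\leq(t^2-1)/8$;
\item the set $K'=\bigcup_{i\in N}(K-td_i)$ is balanced, has $3t$ points, and satisfies
\[
h(K')\geq3h(K)+\frac{3t^2+1}4 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
$(i)$ Let $X\in G_r\setminus K$. For each $i$ we can write $X=P+\tau_id_i$ with $\tau_i\neq0$, where $P$ is the point of $K$ with the same $i$-th coordinate as $X$. Two of the $\tau_i$ have the same sign. If two are positive, $X$ is a double or triple point of $K$. If two are negative, $-X$ is a double or triple point of $-K$.

By \eqref{eq_pairs} there are at most $\binom t2-2h(K)$ points of the first sort and at most $\binom t2$ of the second. Hence
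\[
\frac{3t^2+1}4-t\leq t(t-1)-2h(K),
\]
which is $(i)$.

$(ii)$ In each coordinate the three copies of $K$ are shifted by $-t$, $0$ and $t$, so $K'$ is balanced. Each copy keeps its own $h(K)$ triple points.

Let $X\in G_r$. The copy $K-td_1$ has a point with the same first coordinate as $X$. The second coordinate of that point is at most $r-t<-r$, so $X$ lies on its $1$-ray. Likewise $X$ lies on a $2$-ray from $K-td_2$ and on a $3$-ray from $K-td_3$. Thus every point of $G_r$ is a triple point. Its three rays come from three different copies, so it has not been counted before.
\end{proof}

\begin{theo}\label{th_constr}
There are evaluations satisfying MAC and SI with the following properties.
\begin{enumerate}[(i)]
\item If $m$ is a power of $3$, then $h=(m^2-1)/8$ and $p=(m-1)(m-3)/8$, and there are $(m+1)^2/4$ Pareto faces.
\item For every $m$, $h\geq m^2/8-m^{3/2}$ and $p\leq m^2/8+3m^{3/2}$.
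\end{enumerate}
\end{theo}

\begin{proof}
For a balanced set $K$ put $\delta(K)=(|K|^2-1)/8-h(K)$. Lemma \ref{le_balanced} says that $\delta(K)\geq0$ and $\delta(K')\leq3\delta(K)$.

$(i)$ Start from $K=\{0\}$, for which $\delta=0$, and pass repeatedly from $K$ to $K'$. Then $\delta$ stays equal to $0$. The other two counts follow from \eqref{eq_pairs} and \eqref{eq_total}.

$(ii)$ Choose $q=3^k$ with $\sqrt m/3<q\leq\sqrt m$, and let $t$ be the largest odd integer with $qt\leq m$. Start from any balanced set of $t$ points and pass $k$ times from $K$ to $K'$. The resulting set has $qt>m-2q$ points and $\delta\leq q(t^2-1)/8$. Its number of triple points is therefore at least
\[
\frac{(qt)^2-qt^2}8\geq\frac{m^2-4mq-m^2/q}8\geq\frac{m^2-7m^{3/2}}8 .
\]
Add $m-qt$ further points in such a way that SI still holds. No triple point is lost. The bound on $p$ follows from \eqref{eq_pairs}.
\end{proof}

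The sets in $(i)$ are, up to an affine map, the finite stages of the one-dimensional Sierpinski gasket (see \cite{k97}). For $m=9$ the evaluations are
\[
\frac1{85}\begin{pmatrix}
1&2&2&8&16&16&8&16&16\\
16&8&16&2&1&2&16&8&16\\
16&16&8&16&16&8&2&2&1
\end{pmatrix}.
\]
Their Pareto boundary consists of $9$ triangles, $6$ parallelograms and $10$ hexagons, against the $45$ faces of a generic problem with nine items.

\subsection{Ordinary tropical lines}

Take the linear map from $\Pi$ to $\R^2$ that sends $d_1,d_2,d_3$ to $(1,1)$, $(-1,0)$ and $(0,-1)$. It turns $T(X)=\{X\}\cup\bigcup_iR_i(X)$ into the tropical line with center $X$, as defined in \cite{bjlr18}. A tropical line is {\em ordinary} for a finite set if it contains exactly two of its points.

\begin{cor}
The least number $\omega(m)$ of ordinary tropical lines determined by $m\geq3$ distinct points satisfies
\[
\frac{m(m-3)}{98}\leq\omega(m)\leq\frac{m^2}8+3m^{3/2}.
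\]
\end{cor}

\begin{proof}
Write the points as $-P_1,\ldots,-P_m$. We have $-P_j\in T(-X)$ if and only if $X\in T(P_j)$. So the ordinary lines correspond to the points $X$ that lie on exactly two of the $T(P_j)$. Under SI these are the double points, and Theorems \ref{th_main} and \ref{th_constr} apply.

If SI fails, some line with direction $d_i$ contains at least two of the $P_j$. Order them along $d_i$. A short open segment of the line just after the second one lies on exactly two $i$-rays, and rays of the other types meet it in finitely many points. In this case there are infinitely many ordinary lines.
\end{proof}

We have not closed the gap between the constants $1/98$ and $1/8$. Lemma \ref{le_balanced}$(i)$ shows that the examples of Theorem \ref{th_constr}$(i)$ are optimal among balanced sets. We do not know whether $h\leq(m^2-1)/8$ holds for all evaluations satisfying MAC and SI.

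\end{document}
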